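# A Lai–Robbins Law in the Margin and the Number of Users for Combinatorial Satisficing Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Özyıldırım, Yaycı, Akturk and Tekin model mmWave beam and rate adaptation as a combinatorial semi-bandit with a target on the average throughput of $M$ users. They prove a horizon-free regret bound for realizable targets and an $O((\log T)^2)$ bound for non-realizable ones. We determine how far these bounds can be improved, including the leading constant. Let $\Delta_\star$ be the optimal throughput minus the target, and let $C$ be the Graves–Lai constant of the instance. For a fixed network, the optimal regret of a uniformly good policy is $(C+o(1))\log H$. The effective horizon $H$ has order $1/\Delta_\star$, $\sqrt T$ or $T|\Delta_\star|$, according as $\Delta_\star$ lies above, inside or below the window $[-T^{-1/2},T^{-1/2}]$. We then let $M$ grow and reveal the optimal throughput to the learner. For one user, this information removes the logarithm. For many users it does not. With enough RF chains and a realizable target, the optimal regret in a local Bayesian sense is $(C+o(1))\log\min\{T,M,1/\Delta_\star\}$, and this lower bound holds for every policy. One simple reduction gives all the matching upper bounds.

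## I. Introduction

A mmWave network without channel state information must learn its beams and rates from ACK/NACK feedback. An operator often needs only to meet a throughput target. The learner can then stop exploring once it is confident that the target is met.

Özyıldırım et al. [1] formalize this task for $M$ user equipments (UEs) served by several base stations (BSs). When the target lies below the optimum by a margin $\Delta_\star>0$, their policy SAT-CTS has bounded satisficing regret. The bound is exponential in $M$ and grows at least as fast as $\Delta_\star^{-2}$. It also diverges when some assignment falls just short of the target. When $\Delta_\star<0$, they bound the standard regret by $O((\log T)^2)$. They exclude $\Delta_\star=0$ and give no lower bound.

We show that a target leaves the classical constant of bandit learning unchanged and replaces the horizon inside the logarithm. Informally, even the optimal assignment falls behind the target by chance. Write $G/M$ for the order of its largest cumulative shortfall in $T$ slots. A learner must tolerate this shortfall before abandoning an assignment, so a wrong commitment can cost $G/M$. Any of the $M$ UEs could be the misconfigured one. Each must therefore be learned to error probability about $1/G$, at a cost of $C\log G$.

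Three consequences follow.

- The best horizon-free bound grows like $C\log(1/\Delta_\star)$ as the margin closes.
- A target equal to the optimum gives $\frac12C\log T$, exactly half the classical regret.
- A learner who is told that the target equals the optimum still pays $C\log M$. A network average says very little about any one UE.

Section II reviews related work and Section III states the model. Section IV gives the algorithm and the main results. Sections V and VI prove the upper and lower bounds, and Section VII concludes. The appendices analyze two base policies.

## II. Related Work

The optimal coefficient of $\log T$ in standard regret is due to Lai and Robbins [2] and, for structured problems, Graves and Lai [3]. Combes et al. [4] specialize it to semi-bandits. Lai [5] gives Bayesian lower bounds. When the optimal mean is known, finite-armed bandits admit bounded regret [6], [7].

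For finitely many arms, Michel et al. [8] obtain bounded satisficing regret with a realizable target and logarithmic standard regret otherwise. The SELECT reduction of Feng et al. [9] gives bounds that depend on the margin alone. That work also has a finite-armed variant adapting to the gap below the target, and a worst-case lower bound of order $1/\Delta_\star$. In its hard instances, the gaps between arms shrink with the margin. Our lower bounds keep each UE's gaps bounded away from zero. Recent extensions treat nonstationarity [10] and knapsack constraints [11]. To our knowledge, none of these works identifies the instance-dependent leading constant, the transition through $\Delta_\star=0$, or the $\log M$ term.

**Table I. Comparison with the closest results.**

| Work | Realizable target | Non-realizable target | Lower bound |
|---|---|---|---|
| SAT-CTS [1] | Exponential in $M$, polynomial in $1/\Delta_\star$ | $O((\log T)^2)$ | None |
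| SELECT [9], finite arms | $\tilde O(1/\Delta_\star)$ | Rate of its oracle | Worst case |
| This paper | $(C+o(1))\log(1/\Delta_\star)$ | $(C+o(1))\log T$ | Matching constant |

The closest analogue of our $\log M$ bound is in sequential sparse recovery. Malloy and Nowak [12] show that coordinate-wise procedures need about $(\log s)/\mathrm{KL}$ samples per coordinate to find $s$ anomalies. Our bound concerns regret and covers all adaptive policies.

We borrow several techniques. Testing an action drawn from a learner's trajectory comes from SELECT. The change-of-measure inequality is from [7]. Our base policies follow CUCB [13], [14] and the estimate-and-certify design of [3], [15].

## III. Problem Formulation

We use the model of [1]. There are $M$ UEs, $B$ BSs, $K$ beams per BS and $R$ rates, so each UE has $L=BKR\ge2$ options. Rates are positive and scaled so that the largest is $1$.

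A base arm $i\in\mathcal A$ is a UE together with one option, and $r_i$ is its rate. An assignment $s\in\mathcal S$ contains one base arm per UE and places at most $N_{\mathrm{RF},b}$ UEs on BS $b$. We assume $N_{\mathrm{RF},b}\ge1$ and $\sum_bN_{\mathrm{RF},b}\ge M$. The network is *uncoupled* if $N_{\mathrm{RF},b}\ge M$ for every $b$.

In slot $t$ the learner plays $S_t\in\mathcal S$ and observes independent bits $X_{i,t}\sim\mathrm{Bernoulli}(\psi_i)$ for $i\in S_t$. Define
$$Y_t=\frac1M\sum_{i\in S_t}r_iX_{i,t},\qquad g(s)=\frac1M\sum_{i\in s}r_i\psi_i,\qquad g^\star=\max_sg(s),\qquad\Delta_s=g^\star-g(s).$$
We write $g(s;\psi)$, $g^\star(\psi)$ and so on when the instance varies. Let $\Psi$ be the set of $\psi\in(0,1)^{\mathcal A}$ with a unique optimal assignment $s^\star$. Let $\gamma=M\min_{s\ne s^\star}\Delta_s$ be the smallest gap in total throughput.

The learner knows a target $\tau\in(0,1]$. The margin $\Delta_\star=g^\star-\tau$ may have either sign. We measure performance by
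$$\mathrm{Reg}(T;\psi,\tau)=\mathbb E\sum_{t=1}^T\big[\min\{\tau,g^\star\}-g(S_t)\big]_+ .$$
If $\Delta_\star\ge0$, this is the expected satisficing regret of [1]. If $\Delta_\star\le0$, it is the expectation of the standard regret $R^{\rm std}(T)=\sum_{t\le T}\Delta_{S_t}$.

## IV. Beam and Rate Adaptation via SAT-TRIAL

### A. Algorithm Description

SAT-TRIAL alternates between a base policy and trials of single assignments. The base policy sees only its own slots and is never restarted. Put $t_j=2^{j^2}$ for $j\ge0$.

**Algorithm 1 (SAT-TRIAL).** For stages $j=1,2,\dots$:

1. Resume the base policy until it has played $t_j$ slots in total.
2. Draw $\hat s_j$ uniformly from those $t_j$ plays.
3. Play $\hat s_j$ until the sum of $\tau-Y_t$ over this trial exceeds $t_{j-1}/M$.

A trial may last forever. For $M\ge2$, the *informed variant* is given $g^\star$ and runs Algorithm 1 with the target
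$$\tau'=\min\{\tau,\ g^\star-1/(M\log M)\}.$$

### B. Time Complexity Analysis

With reservoir sampling in step 2, the algorithm adds $O(M)$ operations per slot to the base policy. With CUCB as the base, it makes at most one call per slot to the assignment oracle of [1].

### C. Main Regret Bounds and Their Discussion

#### 1) Notation

Let $G$ be the unique positive solution of
$$\frac1G-\frac G{MT}=\Delta_\star,\tag{1}$$
and define the *effective horizon* $H=\max\{1,\min\{T,G\}\}$. The value $G$ decreases as $\Delta_\star$ increases. Within a factor of two, it equals $\min\{1/\Delta_\star,\sqrt{MT}\}$ if $\Delta_\star\ge0$, and $\max\{MT|\Delta_\star|,\sqrt{MT}\}$ otherwise.

Let $d$ be the Bernoulli relative entropy, and put $D_s(\psi,\lambda)=\sum_{i\in s}d(\psi_i,\lambda_i)$. Let $\Lambda(s)$ be the set of $\lambda\in(0,1)^{\mathcal A}$ under which $s$ is not optimal. Let $\Lambda_0(\psi)$ consist of the members of $\Lambda(s^\star)$ that agree with $\psi$ on $s^\star$. The Graves–Lai constant is
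$$C(\psi)=\inf\Big\{\sum_sw_s\Delta_s:\ w\ge0,\ \ \sum_sw_sD_s(\psi,\lambda)\ge1\ \text{ for all }\lambda\in\Lambda_0(\psi)\Big\}.\tag{2}$$
It is finite because $\Lambda_0(\psi)$ is bounded away from $\psi$.

In an uncoupled network, let $\mu_i^\star$ be the best throughput available to the UE of arm $i$, and put $\delta_i=\mu_i^\star-r_i\psi_i$. Then
$$C(\psi)=\frac1M\sum_{i\notin s^\star:\ r_i>\mu_i^\star}\frac{\delta_i}{d(\psi_i,\mu_i^\star/r_i)}.\tag{3}$$
To see this, set $v_i=\sum_{s\ni i}w_s$. The objective in (2) is $\frac1M\sum_iv_i\delta_i$. The constraints say that $v_i\,d(\psi_i,\mu_i^\star/r_i)\ge1$ for each arm in (3). Any such $v_i$ can be realized by changing one UE at a time.

#### 2) Conditions on policies

A base policy is *$(c,z)$-logarithmic at $\psi$* if
$$\mathbb E\sup_{t\ge1}\big(R^{\rm std}(t)-c\log t\big)\le z.$$

A policy that knows $\tau$ but not the horizon is *uniformly good* if, for every compact $\mathcal K\subset\Psi$ and every $\alpha>0$,
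$$\sup_{\lambda\in\mathcal K}\ \sup_\tau\ \mathrm{Reg}(t;\lambda,\tau)=O(t^\alpha).$$

#### 3) A finite-time bound for every target

**Theorem 1.** *Let the base policy be $(c,z)$-logarithmic at $\psi\in\Psi$, and put*
$$\Gamma(x)=(5c+2)\sqrt{\log x}+(c+2)(c+z+7)+2(c+z)/\gamma .$$

*(a) For all $T$ and $\tau$, SAT-TRIAL satisfies $\mathrm{Reg}\le c\log H+\Gamma(H)$.*

*(b) If $\log M\ge2/\gamma$, the informed variant satisfies $\mathrm{Reg}\le c\log H'+2\Gamma(H')$, where $H'=\min\{H,M\log M\}$.*

*(c) For arbitrary RF-chain budgets, CUCB is $(12B^2L/\gamma,\ 5BL)$-logarithmic.*

For a given $\gamma$, the resulting bound depends on $M$ and the target only through $H$. Assignments that narrowly miss the target do not affect it. Since $H\le1/\Delta_\star$ for positive margins, the exponential dependence on $M$ in [1] disappears.

#### 4) The exact regret of a fixed network

**Theorem 2.** *Fix a network with arbitrary RF-chain budgets. The following hold for every $\psi\in\Psi$ and every sequence of pairs $(T,\tau)$ with $H\to\infty$.*

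*(a) SAT-TRIAL with the base policy of Appendix B is uniformly good and satisfies $\limsup\mathrm{Reg}/\log H\le C(\psi)$.*

*(b) Every uniformly good policy satisfies $\liminf\mathrm{Reg}/\log H\ge C(\psi)$.*

Thus the optimal regret is $C(\psi)+o(1)$ times
$$\begin{cases}\log(1/\Delta_\star),&\Delta_\star\ge T^{-1/2},\\ \tfrac12\log T,&|\Delta_\star|\le T^{-1/2},\\ \log(T|\Delta_\star|),&\Delta_\star\le-T^{-1/2}.\end{cases}$$
The two guarantees in [1] correspond to the two ends of this curve.

For $\Delta_\star\ge0$, the proof of (b) uses uniform goodness only at margins bounded away from zero. It therefore applies to every policy whose regret is bounded by a decreasing function of the margin alone.

#### 5) The exact regret of a large network

Fix $B$, $K$ and the rates. A *profile* is the vector in $(0,1)^L$ of one UE's success probabilities, and we require it to have a unique best option. Put $H^\circ=\min\{M,H\}$. Within a factor of two,
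$$H^\circ=\min\{T,\ M,\ 1/[\Delta_\star]_+\}.$$

**Theorem 3.** *Consider uncoupled networks, and let $\Theta$ be a compact set of profiles.*

*(a) Use one copy of the policy of Appendix B per UE as the base. Then SAT-TRIAL has $\mathrm{Reg}\le(C(\psi)+o(1))\log H$ as $H\to\infty$. The informed variant has $\mathrm{Reg}\le(C(\psi)+o(1))\log H^\circ$ as $H^\circ\to\infty$. Both bounds are uniform over $M$, $T$, $\tau$ and $\psi\in\Theta^M$.*

*Conversely, for each $\varepsilon\in(0,1)$ there are a compact set of profiles $\Theta'$ and constants $H_0,\alpha>0$ with the following property. For every $M$ and $\psi\in\Theta^M$, there is a finitely supported prior $\mathcal P$ on $(\Theta')^M$. All its instances have optimal throughput $g^\star(\psi)$, and $\mathbb E_{\mathcal P}C\le C(\psi)+\varepsilon$. With $H$ computed from $\psi$, the following hold for all $T$ and $\tau$.*

*(b) If $H^\circ\ge H_0$, then every policy, even one that knows $\mathcal P$, $g^\star$ and $T$, satisfies*
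$$\mathbb E_{\mathcal P}\mathrm{Reg}\ge(C(\psi)-\varepsilon)\log H^\circ .$$

*(c) If $H\ge H_0$, then every policy with $\mathrm{Reg}(T;\lambda,\tau)\le H^\alpha$ on all $\lambda\in(\Theta')^M$ having $g^\star(\lambda)\ge g^\star(\psi)$ satisfies*
$$\mathbb E_{\mathcal P}\mathrm{Reg}\ge(C(\psi)-\varepsilon)\log H .$$

The prior is a local perturbation of $\psi$. It improves one option for a small random fraction of the UEs and rescales all success probabilities slightly. Part (a), applied to $\Theta'$, matches both lower bounds up to $2\varepsilon+o(1)$ in the coefficient. Part (b) covers both variants of SAT-CTS.

The $\log M$ term persists under any RF-chain constraint.

**Corollary 1.** *Let $K\ge2$, $T\ge M$ and $\tau=1/2$. There is $\gamma_1>0$ such that, for arbitrary RF-chain budgets, the minimax regret over instances with $g^\star=\tau$ and $\gamma\ge\gamma_1$ has order exactly $\log M$ as $M\to\infty$.*

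## V. Upper Bound Analysis

### A. Technical Lemmas

Give the base policy and each trial independent feedback streams. Then $\hat s_j$ and trial $j$ are defined whether or not stage $j$ is reached, and
$$\mathbb E\Delta_{\hat s_j}\le(cj^2+z)/t_j.\tag{4}$$
Let $J$ be the number of stages begun by slot $T$. The first lemma bounds the cost of the trials.

**Lemma 1.** *The trials contribute at most $\mathbb EJ+2(c+z)/\gamma$ to $\mathrm{Reg}$.*

*Proof.* Trial $j$ incurs regret only if $\hat s_j\ne s^\star$ and $g(\hat s_j)<\tau$. Its increments $\tau-Y_t$ are at most $1$. By Wald's identity, its conditional expected regret is then at most $t_{j-1}/M+1$.

By (4) and Markov's inequality, $\mathbb P(\hat s_j\ne s^\star)\le M(cj^2+z)/(\gamma t_j)$. The event $\{J\ge j\}$ is determined before trial $j$. Hence that trial contributes at most
$$\mathbb P(J\ge j)+2^{1-2j}(cj^2+z)/\gamma .$$
Sum over $j$, using $\sum_{j\ge1}j^22^{1-2j}=40/27<2$. ∎

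The next lemma shows how (1) determines the number of stages.

**Lemma 2.** $\mathbb EJ^2\le(\sqrt{\log_2H}+3)^2+c+z+1$.

*Proof.* If $T\le G$, the claim follows from $t_{J-1}\le T=H$. Otherwise $G\le H$.

Condition on a candidate with $\Delta_{\hat s_j}\le1/(2G)$. Hoeffding's lemma and (1) give
$$\log\mathbb E\,e^{(M/G)(\tau-Y_t)}\le\frac MG\Big(\frac1{2G}-\Delta_\star\Big)+\frac M{8G^2}\le\frac MG\Big(\frac1G-\Delta_\star\Big)=\frac1T .$$
If $Z_u$ is the trial's shortfall after $u$ slots, then $\exp(MZ_u/G-u/T)$ is a supermartingale. By Ville's inequality, the trial ends within $T$ slots with probability at most $e^{1-t_{j-1}/G}$. Together with (4), this gives
$$\mathbb P(J>j)\le2G(cj^2+z)/t_j+e^{1-t_{j-1}/G}.$$

Put $j_0=2+\max\{1,\lceil\sqrt{\log_2H}\rceil\}$. For $j\ge j_0$ we have $G\le t_{j-2}$. Therefore
$$\mathbb EJ^2\le j_0^2+\sum_{j\ge3}(2j+1)\Big(2(cj^2+z)16^{1-j}+e^{1-2^{2j-3}}\Big)\le j_0^2+c+z+1 .\qquad∎$$

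The last lemma supplies a base policy with the optimal constant. Its proof is in Appendix B.

**Lemma 3.** *Each network has a policy with the following property. For all $\psi^0\in\Psi$ and $\varepsilon>0$, there is $z<\infty$ such that the policy is $(C(\psi^0)+\varepsilon,z)$-logarithmic throughout a neighborhood of $\psi^0$.*

### B. Proof of Theorem 1

The base policy plays at most $t_J$ slots. By Lemma 2, the expected standard regret of those slots is at most
$$c\log2\cdot\mathbb EJ^2+z\le c\big(\log H+5\sqrt{\log H}+c+z+7\big)+z.$$
Lemma 2 also gives $\mathbb EJ\le2\sqrt{\log H}+4+(c+z)/6$. Adding the bound of Lemma 1 proves (a).

For (b), put $\rho=1/(M\log M)$. The margin of $\tau'$ is $\max\{\Delta_\star,\rho\}$, so its effective horizon is at most $H'$. Every $s\ne s^\star$ has $\Delta_s\ge2\rho$, and hence $\Delta_s\le2(\Delta_s-\rho)$. The regret of a trial against $\tau$ is therefore at most twice its regret against $\tau'$. The bound on the base slots concerns standard regret and needs no change.

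Part (c) is proved in Appendix A. ∎

### C. Proofs of Theorems 2(a) and 3(a)

Theorem 1(a) and Lemma 3 give the limit in Theorem 2(a). Covering a compact set by finitely many of the neighborhoods in Lemma 3 gives regret $O(\log t)$ on that set, uniformly in $\tau$. So the policy is uniformly good.

For Theorem 3(a), let $C_1(\theta)$ be the constant (3) for one UE with profile $\theta$ and best throughput $\mu^\star(\theta)$. For a non-best option $a$ and $x\ge\mu^\star(\theta)$, consider
$$\frac{\mu^\star(\theta)-r_a\theta_a}{d(\theta_a,x/r_a)},\quad\text{read as }0\text{ when }x\ge r_a.\tag{5}$$
This is continuous in $(\theta,x)$, because $d(\theta_a,y)\to\infty$ as $y\uparrow1$. In particular, $C_1$ is continuous.

By Lemma 3 and compactness, for each $\varepsilon$ there is one $z$ such that the single-UE policy is $(C_1(\theta)+\varepsilon,z)$-logarithmic at every $\theta\in\Theta$. Averaging over UEs shows that the product policy is $(C(\psi)+\varepsilon,z)$-logarithmic for every $M$. Moreover, $C(\psi)$ and $1/\gamma$ are bounded on $\Theta^M$ independently of $M$. Apply Theorem 1(a) and (b), noting that $\log H'\le\log H^\circ+\log\log H^\circ$ for large $H^\circ$. ∎

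## VI. Lower Bound Analysis

### A. Technical Lemmas

Let $N_s(n)$ count the plays of $s$ in the first $n$ slots. We use inequalities (6) and (11) of [7], with assignments as arms. For any policy and any $[0,1]$-valued function $F$ of the first $n$ slots,
$$\sum_s\mathbb E_\psi[N_s(n)]\,D_s(\psi,\lambda)\ \ge\ d(\mathbb E_\psi F,\mathbb E_\lambda F)\ \ge\ \mathbb E_\psi F\cdot\log\frac1{\mathbb E_\lambda F}-\log2.\tag{6}$$
Since $\Delta_\star<1/G$, we also have
$$[\min\{\tau,g^\star\}-g(s)]_+\ge\Delta_s-1/G.\tag{7}$$

The next lemma identifies a period during which a throughput loss of $2/G$ is costly but hard to detect.

**Lemma 4.** *Let $G\ge M$ and $n=\min\{T,\lceil G^2/M\rceil\}$. Then*
$$H\le n\le2H^2,\qquad Mn\le2G^2,\qquad\tau-\Big(g^\star-\frac2G\Big)\ge\frac G{Mn}.$$

*Proof.* The first two claims follow from $G\le\lceil G^2/M\rceil\le2G^2/M$. By (1), the left side of the third equals $1/G+G/(MT)$. The second summand suffices if $n=T$, and the first suffices otherwise. ∎

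### B. Proof of Theorem 2(b)

Pass to a subsequence along which $\mathrm{Reg}/\log H$ tends to its limit inferior $\ell$. We may assume that $\ell$ is finite. Take $n$ as in Lemma 4.

By (7), each play of $s\ne s^\star$ costs at least $(1-o(1))\Delta_s$. Along a further subsequence, the limits
$$w_s=\lim\frac{\mathbb E_\psi N_s(n)}{\log H},\qquad s\ne s^\star,$$
therefore exist and satisfy $\sum_{s\ne s^\star}w_s\Delta_s\le\ell$. Put $F=N_{s^\star}(n)/n$. Since $n\ge H$, we have $\mathbb E_\psi F\to1$.

Fix $\lambda\in\Lambda_0(\psi)\cap\Psi$. Under $\lambda$, the assignment $s^\star$ may still meet the target. We therefore use
$$\lambda'=(1-\xi)\lambda,\qquad\xi=\frac2{Gg^\star},$$
for which $g(s^\star;\lambda')=g^\star-2/G$. These instances eventually lie in a compact subset of $\Psi$, and the gap of $s^\star$ under them is bounded away from zero.

By Lemma 4, each play of $s^\star$ under $\lambda'$ costs at least $aH/n$, for a constant $a>0$ depending only on $\lambda$ and the network. Uniform goodness and $n\le2H^2$ give
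$$\mathbb E_{\lambda'}F\le\frac{\mathrm{Reg}(n;\lambda',\tau)}{aH}\le H^{-1+o(1)}.$$

Apply (6) to $\psi$ and $\lambda'$. The right side is at least $(1-o(1))\log H$. On the left, $s^\star$ contributes $O(Mn\xi^2)=O(1)$. Dividing by $\log H$ gives
$$\sum_{s\ne s^\star}w_sD_s(\psi,\lambda)\ge1.$$

For two distinct assignments, the throughput difference is a nonconstant affine function of the coordinates outside $s^\star$. Hence $\Lambda_0(\psi)\cap\Psi$ is dense in $\Lambda_0(\psi)$. By continuity, $w$ is feasible in (2), and $\ell\ge C(\psi)$. ∎

### C. A Prior with a Fixed Optimal Throughput

Let $\mu_0>0$ be the smallest best throughput of a profile in $\Theta$. Let $\gamma_0>0$ be the smallest gap between its best option and another option. Put $\bar C=\max_\Theta C_1$. Take positive parameters
$$h\le\tfrac14\min\{\mu_0,\gamma_0\},\qquad p\le\frac1{2L},$$
to be fixed below. For $\psi\in\Theta^M$, define
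$$\mathcal I=\{i\notin s^\star:\ r_i\ge\mu_i^\star+2h\},\qquad\psi_i^+=\frac{\mu_i^\star+h}{r_i},\qquad d_i=d(\psi_i,\psi_i^+)\quad(i\in\mathcal I).$$

Draw a set $\omega\subseteq\mathcal I$ of *planted* arms independently across UEs. Each UE plants at most one arm, and each of its arms in $\mathcal I$ is chosen with probability $p$. Obtain $\phi^\omega$ from $\psi$ by replacing $\psi_i$ with $\psi_i^+$ for $i\in\omega$. Its optimal throughput is $g^\star+h|\omega|/M$, where $g^\star=g^\star(\psi)$.

Let $\mathcal P$ be the law of
$$\psi^\omega=\beta_{|\omega|}\phi^\omega,\qquad\beta_k=\frac{g^\star}{g^\star+hk/M}\in[1-h/\mu_0,\,1].$$
Every $\psi^\omega$ has optimal throughput exactly $g^\star$.

Let $\Theta'$ consist of the profiles in $\Theta$ and their planted versions, each multiplied by any factor in $[1/2,1]$. This is a compact set of profiles, independent of $p$. In each of them, the best option leads by at least $h/2$.

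We choose first $h$ and then $p$ so that, for all $M$ and $\psi\in\Theta^M$,
$$(1-Lp)(1-2p)\Big(1-\frac h{\mu_0}\Big)\Big(\frac1M\sum_{i\in\mathcal I}\frac{\delta_i}{d_i}-\frac p{2\gamma_0}\Big)\ge C(\psi)-\frac\varepsilon2.\tag{8}$$
This is possible by uniform continuity of (5) on compact sets. Compare $x=\mu_i^\star$ with $x=\mu_i^\star+h$ for $i\in\mathcal I$. For the other non-best arms, compare it with $x=\mu_i^\star+2h$, where (5) vanishes.

The same order of choice ensures $\mathbb E_{\mathcal P}C\le C(\psi)+\varepsilon$. For small $h$, rescaling changes the constant of an unplanted UE by at most $\varepsilon/2$. Planted UEs contribute at most $Lp\max_{\Theta'}C_1$ in expectation.

The key lemma says that a policy which finds nearly all planted arms must pay for exploring the unplanted UEs. Let $F_i$ be the fraction of the first $n$ slots in which arm $i$ is played, and put $A=8/\mu_0^2$.

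**Lemma 5.** *There is $q_0>0$, depending only on $\Theta$, $h$ and $p$, with the following property. Let $1/n\le q\le q_0$. Let $\beta'_1,\dots,\beta'_M\in[1/2,1]$ satisfy*
$$0\le\beta_k-\beta'_{k+1}\le\sqrt{A/(Mn)},\qquad0\le k<M.\tag{9}$$
*Suppose that, on the random instance $\lambda^\omega=\beta'_{|\omega|}\phi^\omega$ (with $\beta'_0=1$), a policy satisfies*
$$\frac1M\,\mathbb E\sum_{i\in\omega}(1-F_i)\le q.\tag{10}$$
*Then $\mathbb E_{\mathcal P}R^{\rm std}(n)\ge(C(\psi)-\varepsilon/2)\log(1/q)$.*

*Proof.* Fix $i\in\mathcal I$. Let $x_i$ be the mean of $F_i$ under $\psi^\omega$, given that the UE of $i$ is unplanted. Let $y_i$ be the mean of $1-F_i$ under $\lambda^\omega$, given that $i\in\omega$. The planted set $\nu$ of the other UEs has the same law under both conditionings.

Compare $\psi^\nu$ with $\lambda^{\nu\cup\{i\}}$, and write $k=|\nu|$. Their scale factors differ by at most $\sqrt{Aq}$, while $\psi_i^+-\psi_i\ge\gamma_0$. For small $q_0$, it follows that
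$$\beta_k\psi_i\le\beta'_{k+1}\psi_i^+\le\beta_k\psi_i^+.$$
By monotonicity and joint convexity of $d$, one observation of $i$ contributes at most $d(\beta_k\psi_i,\beta_k\psi_i^+)\le d_i$ to the divergence.

Every other observation contributes at most $a(\beta_k-\beta'_{k+1})^2$, with $a$ depending only on $\Theta'$. There are at most $Mn$ observations, so by (9) these contribute at most $aA$ in total.

Apply (6) to $1-F_i$ and average over $\nu$, using joint convexity of $d$. This gives
$$nx_id_i+aA\ge(1-x_i)\log(1/y_i)-\log2.\tag{11}$$

By (10), $\sum_{i\in\mathcal I}y_i\le Mq/p$. Hence $y_i\le q/p^2$ for all but at most $pM$ arms. For small $q_0$, each arm with this property satisfies
$$nx_id_i\ge(1-2p)\log(1/q).$$
If $x_i\le p$, this follows from (11). If $x_i>p$, it follows from $n\ge1/q$ and Pinsker's inequality $d_i\ge2\delta_i^2\ge2\gamma_0^2$.

Counting only the regret of unplanted UEs, we obtain
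$$\mathbb E_{\mathcal P}R^{\rm std}(n)\ge(1-Lp)\Big(1-\frac h{\mu_0}\Big)\frac1M\sum_{i\in\mathcal I}\delta_i\,nx_i.$$
Each exceptional arm has $\delta_i/d_i\le1/(2\gamma_0)$. The claim now follows from (8). ∎

### D. Proof of Theorem 3(b)

We prove the bound with $3\varepsilon/4$ in place of $\varepsilon$. We may assume $\mathbb E_{\mathcal P}\mathrm{Reg}\le\bar C\log H^\circ$, since otherwise there is nothing to prove.

Take $n=\lfloor H^\circ\rfloor$ and $\beta'_k=\beta_k$, so that $\lambda^\omega=\psi^\omega$. We have
$$0\le\beta_k-\beta_{k+1}\le\frac h{Mg^\star}\le\frac1M.$$
Since $n\le M$, condition (9) holds. This step explains the horizon $M$: the rescaling that compensates for one planted UE produces only bounded divergence over $M$ slots.

Since $n\le\min\{T,G\}$, inequality (7) gives
$$\mathbb E_{\mathcal P}R^{\rm std}(n)\le\mathbb E_{\mathcal P}\mathrm{Reg}+1.$$
Each planted arm omitted in a slot adds at least $h/(2M)$ to the standard regret. So (10) holds with
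$$q=\frac{2(\bar C\log H^\circ+1)}{hn}\ge\frac1n .$$
Here $\log(1/q)=(1-o(1))\log H^\circ$. Lemma 5 proves the claim for sufficiently large $H_0$. ∎

### E. Proof of Theorem 3(c)

If $H\le M\log H$, then $\log H^\circ\ge\log H-\log\log H$, and the bound just proved suffices. Assume therefore that $G\ge H>M\log H$.

Take $n$ as in Lemma 4, and set
$$\xi=\frac2{Gg^\star},\qquad\beta'_k=(1-\xi)\beta_{k-1}\quad(k\ge1),\qquad\alpha=\frac\varepsilon{4(\bar C+1)}.$$
For large $H_0$, these factors lie in $[1/2,1]$. Condition (9) holds because $Mn\xi^2\le A$.

If $|\omega|=k\ge1$, then for large $H_0$,
$$g^\star(\lambda^\omega)=g^\star-\frac2G+\frac{\beta'_kh}M\ge g^\star .$$
The policy therefore has regret at most $H^\alpha$ on $\lambda^\omega$.

Consider an assignment that omits $u\ge1$ planted arms. Under $\lambda^\omega$, it falls short of the optimum by at least $uh/(2M)$. By Lemma 4, it falls short of $\tau$ by at least
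$$\frac G{Mn}+\frac{(u-1)h}{2M}.$$
Since $H\le\min\{G,n\}$, both shortfalls are at least $uhH/(2Mn)$. Summing over the first $n$ slots gives (10) with $q=2H^{\alpha-1}/h\ge1/n$.

Under $\mathcal P$, every suboptimal assignment has gap at least $h/(2M)$. By (7) and Lemma 5,
$$\mathbb E_{\mathcal P}\mathrm{Reg}\ge\Big(1-\frac{2M}{hG}\Big)\Big(C(\psi)-\frac\varepsilon2\Big)\log\frac{hH^{1-\alpha}}2.$$
Since $M/G<1/\log H$, the claim follows for large $H_0$. ∎

### F. Proof of Corollary 1

The upper bound follows from Theorem 1(b) and (c).

For the lower bound, choose a feasible assignment that uses rate $1$ throughout. Give its arms success probability $1/2$ and all other arms probability $1/4$. Repeat Sections VI-C and VI-D, keeping in $\mathcal I$ only the rate-$1$ arms on the BS that serves their UE in this assignment.

Planting does not change the BS loads, so the unconstrained optimum remains feasible. Every feasible policy thus has the same regret as in the uncoupled network. Since $K\ge2$, each UE has an arm in $\mathcal I$. For small $h$ and $p$, the left side of (8) is then at least a positive constant. The proof of Lemma 5 gives its conclusion with this constant as the coefficient. Finally, $H^\circ=M$, and we may take $\gamma_1=h/2$. ∎

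### G. Discussion on the Theoretical Analysis

Theorem 2(b) needs some restriction on policies. A policy that assumes $\tau=g^\star$ has bounded regret on a fixed network when this assumption is true [6], [7]. The theorem shows that no such policy can be uniformly good when $C(\psi)>0$. Theorem 3(b) shows that even its bounded regret must grow like $C\log M$.

The exact constants are first-order statements, with $\gamma$ bounded away from zero. For coupled networks, the base policy that attains $C(\psi)$ enumerates assignments. CUCB attains the same logarithmic order efficiently, with a larger constant. We chose the stage lengths for the analysis and make no empirical claims.

## VII. Conclusion and Future Research

A network-average target replaces the horizon in the Lai–Robbins law by the effective horizon defined through (1). Knowing the optimal throughput caps this horizon at the number of UEs, and no policy can improve the resulting leading term. These results give the optimal dependence on the margin and the horizon in the model of [1], and the optimal dependence on the number of UEs in uncoupled networks.

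Two questions remain open. One is the exact constant when $M$ grows and the RF-chain constraints bind. The other is the regret for populations whose per-UE gaps approach zero as $M$ grows.

## Appendix A. Proof of Theorem 1(c)

Let $n_i$ and $\hat\psi_i$ be the count and empirical mean of arm $i$ before slot $t$. Put $e_i=\sqrt{3\log t/(2n_i)}$. CUCB maximizes the sum of the indices $r_i(\hat\psi_i+e_i)$, using index $r_i$ when $n_i=0$.

Call an arm *inaccurate* in slot $t$ if $n_i\ge1$ and $|\hat\psi_i-\psi_i|>e_i$. By Hoeffding's inequality and a union bound over $n_i$, this has probability at most $2t^{-2}$.

For each UE whose options in $S_t$ and $s^\star$ differ, draw an edge from its BS in $s^\star$ to its BS in $S_t$. Loops are allowed. Flow decomposition partitions these edges into simple cycles and simple paths. Each path starts at a BS with lower load in $S_t$ than in $s^\star$, and ends at one with higher load.

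This partitions the differing UEs into groups of size at most $B$. Switching one group alone is feasible, both from $s^\star$ toward $S_t$ and from $S_t$ toward $s^\star$. The first switch shows that each group's loss of total throughput lies in $[\gamma,B]$. The second shows that its index sum in $S_t$ is at least its index sum in $s^\star$. The group losses add up to $M\Delta_{S_t}$.

First consider groups that involve an inaccurate arm of either assignment, or an arm of $S_t$ played for the first time. Their expected number over all slots is at most $(1+\pi^2/3)ML\le5ML$. They contribute at most $5BL$ to the expected regret.

For any other group, the index comparison bounds its loss by $2\sum_ie_i$, summed over its arms in $S_t$. This is at most $B\sqrt{6\log t/n}$, where $n$ is the smallest count among those arms. Charge the loss to an arm with that count. Since the loss is at least $\gamma$, we have $n\le6B^2\log t/\gamma^2$.

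An arm is charged at most once for each value of its count. Its total charge through slot $t$ is therefore at most
$$B\sqrt{6\log t}\sum_{1\le n\le6B^2\log t/\gamma^2}n^{-1/2}\le\frac{12B^2\log t}\gamma.$$
This holds on every sample path and for every $t$. Sum over the $ML$ arms and divide by $M$. ∎

## Appendix B. Proof of Lemma 3

For $\psi\in\Psi$ and $w\in[0,\infty)^{\mathcal S}$, define
$$I(w,\psi)=\inf_{\lambda\in\Lambda(s^\star(\psi))}\sum_sw_sD_s(\psi,\lambda).$$
This function is nondecreasing, positively homogeneous and superadditive in $w$.

### A. The Policy

The policy explores in blocks. After $k$ blocks, let $W^k$ be the vector of assignment counts, $n_i^k$ the arm counts and $\hat\psi^k$ the empirical means. These use only observations from blocks. Define the evidence
$$V_k=I(W^k,\hat\psi^k)-\sum_i\log(1+n_i^k),$$
with $V_k=-\infty$ if $k=0$ or $\hat\psi^k\notin\Psi$.

Put $f(t)=\log(t+2)+2\log\log(t+2)$. Suppose that at slot $t$, exactly $k$ blocks are complete and none is running. If $V_k\ge f(t)$, play $s^\star(\hat\psi^k)$. Otherwise begin block $k+1$.

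In block $k$, choose $w^k$ to minimize $\sum_sw_s\Delta_s(\hat\psi^{k-1})$ subject to
$$w\in[0,k^{1/8}]^{\mathcal S},\qquad I(w,\hat\psi^{k-1})\ge1.$$
Set $w^k=0$ if this problem is undefined or infeasible. Play each $s$ exactly $1+\lfloor kw_s^k\rfloor$ times. Then $k\le n_i^k\le2|\mathcal S|k^3$.

### B. Regret Outside the Blocks

Mix the likelihood ratio of the block observations, relative to $\psi$, over independent uniform priors on the success probabilities. The result is a nonnegative martingale with initial value $1$. The identity
$$\int_0^1x^u(1-x)^{n-u}\,dx=\frac1{(n+1)\binom nu}$$
shows that after block $k$ the martingale is at least
$$\prod_i\frac{\exp\big(n_i^k\,d(\hat\psi_i^k,\psi_i)\big)}{1+n_i^k}.$$

If slot $t$ lies outside the blocks and its play is suboptimal, then $\psi\in\Lambda(s^\star(\hat\psi^k))$. The martingale has then reached $e^{V_k}\ge e^{f(t)}$. By Ville's inequality, the expected number of such slots is at most $\sum_te^{-f(t)}<\infty$.

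### C. Regret Inside the Blocks

Fix $\psi^0\in\Psi$ and $\varepsilon\in(0,1/4)$, and write $C=C(\psi^0)$. Take a closed sup-norm ball $\mathcal N\subset\Psi$ around $\psi^0$ on which $s^\star$ is constant.

*Stability.* There is a constant $a$ such that, for $\psi',\psi''\in\mathcal N$ at distance $x$,
$$I(w,\psi')\ge(1-ax)I(w,\psi'')-ax\|w\|_1,\qquad\Delta_s(\psi')\le(1+ax)\Delta_s(\psi'').\tag{12}$$
For the first inequality, write $d(u,v)$ as cross-entropy minus entropy. For $u$ bounded away from $0$ and $1$, moving $u$ by $x$ changes the cross-entropy by a factor $1+O(x)$, uniformly in $v$. It changes the entropy by $O(x)$. The second inequality holds because the nonzero gaps are bounded away from zero on $\mathcal N$.

*A nearly optimal allocation.* By (2), there are $\eta>0$ and a strictly positive $w$, of cost below $C+\varepsilon$, that satisfies the constraints with $1+\eta$ in place of $1$. We claim that increasing $w_{s^\star}$, which costs nothing, eventually makes $I(w,\psi^0)>1$.

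Otherwise, as $w_{s^\star}\to\infty$, there are points of $\Lambda(s^\star)$ whose weighted divergence is at most $1+\eta/2$. Since $w$ is positive, they stay in a compact subset of $(0,1)^{\mathcal A}$. A limit point agrees with $\psi^0$ on $s^\star$ and makes some $s\ne s^\star$ at least as good as $s^\star$. Raising an arm of $s\setminus s^\star$ slightly gives a point of $\Lambda_0(\psi^0)$ with weighted divergence below $1+\eta$. This is a contradiction.

Call the resulting vector $w^0$. By (12), we can shrink $\mathcal N$ so that, throughout $\mathcal N$, we have $I(w^0,\cdot)\ge1$ and the cost of $w^0$ is at most $C+\varepsilon$.

*Counting blocks.* Let $\psi$ lie in the concentric ball of half the radius, and let $k_0$ be a large constant. Write $\hat\psi_{i,n}$ for the mean of the first $n$ samples in the block feedback stream of arm $i$. Let $\kappa\ge k_0$ be the least integer such that
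$$|\hat\psi_{i,n}-\psi_i|\le n^{-1/4}\quad\text{for all }i\text{ and all }n\ge\kappa.$$
By Hoeffding's inequality, $\mathbb E\kappa^3$ is bounded uniformly in $\psi$.

For $k>\kappa$ and large $k_0$, we have $\hat\psi^{k-1}\in\mathcal N$, and $w^0$ is feasible in block $k$. By (12), that block has regret at most $k(C+2\varepsilon)$. Also by (12), for every $l\ge k$,
$$I(w^k,\hat\psi^l)\ge1-2a(k-1)^{-1/4}\big(1+|\mathcal S|k^{1/8}\big)\ge1-\varepsilon.$$
Superadditivity now gives, for $l\ge\kappa$,
$$V_l\ge(1-\varepsilon)\frac{l^2-\kappa^2}2-|\mathcal A|\log(1+2|\mathcal S|l^3)\ge(1-2\varepsilon)\frac{(l+2)^2}2-\kappa^2.$$

If block $l+1$ begins by slot $t$, then $V_l<f(t)$. For $l\ge\kappa$, this implies $\sum_{k\le l+1}k\le(f(t)+\kappa^2)/(1-2\varepsilon)$. Simultaneously for all $t$, the regret inside blocks through slot $t$ is therefore at most
$$2|\mathcal S|\kappa^3+\frac{C+2\varepsilon}{1-2\varepsilon}\big(f(t)+\kappa^2\big).$$
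Finally, $f(t)\le(1+\varepsilon)\log t+O_\varepsilon(1)$. Add the regret outside the blocks. Since $\varepsilon$ is arbitrary, the lemma follows. ∎
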